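# Continuous Time Linear Quadratic Regulator with State and Input Constraints – Sharp Interior Regularity of the Optimal Feedback

Claude

*Autonomous unpublished manuscript*

***Abstract*— The infinite horizon linear quadratic regulator in continuous time is considered with constraints on both the state and the input. The plant is controllable and observable, the weights are positive definite, and the constraint sets are arbitrary closed convex neighborhoods of the origin. Nothing is assumed about the order of the state constraints or the independence of the active constraints. In the interior of the feasible set, the optimal feedback is shown to be single-valued and locally Hölder continuous with exponent 1/3, although the value function need not be differentiable. The exponent cannot be improved, already for a triple integrator with two linear state constraints and for all nearby problems. Optimal controls from interior points have a square integrable derivative, which is also sharp, and they are Lipschitz if the constraints are polyhedral. Interior error bounds follow for backward Hamiltonian integration and for the sampled-data regulator.**

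## I. Introduction

In discrete time, the regulator with polyhedral state and input constraints has a continuous, piecewise affine optimal feedback; see Scokaert and Rawlings [18] and Bemporad, Morari, Dua, and Pistikopoulos [1]. In continuous time, Goebel and Subbotin [9] treated input constraints by convex duality. They showed that the value function is smooth, that the optimal feedback is locally Lipschitz, and that it can be computed by integrating a Hamiltonian system backwards. They left state constraints open, because the adjoint arcs can then jump.

Here we treat state and input constraints together. For arbitrary closed convex constraint sets with the origin in their interiors, and on compact subsets of the interior of the feasible set, we prove the following.

- All subgradients of the value function at a given state yield the same input. The resulting optimal feedback is Hölder continuous with exponent 1/3, and no larger exponent is valid in general (Theorems 3.5, 3.6, 5.1).
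- Optimal controls belong to $H^1(0,\infty)$ and need not belong to $W^{1,s}$ for any $s>2$. For polyhedral constraints they are Lipschitz (Theorems 3.4, 5.2).
- The regulator with sampling period $h$ approximates the value to order $h^2$, the control in $L^2$ to order $h$, and the feedback to order $h^{2/3}$ (Theorem 4.2). The Lipschitz constants of the sampled feedbacks can diverge as $h\to0$.

Either kind of constraint alone gives a locally Lipschitz feedback in the interior, so the exponent 1/3 comes from their interaction. The feedback also remains continuous where optimal trajectories from the interior meet the state constraint. Continuity on the whole feasible set is false (Section V-C).

Regularity under state constraints has been studied extensively. Hager [10] proved Lipschitz continuity of optimal controls for first order state constraints, assuming linear independence of the active state and input constraints. Galbraith and Vinter [8] and Shvartsman and Vinter [19] weakened this to conditions of positive linear independence type, still of first order. Bonnans and Hermant [2] treat constraints of higher order under a corresponding independence condition. Under independence, Dontchev and Hager obtained stability [3] and discretization [4] estimates for first order constraints.

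These works allow more general data than our regulator. However, for a single input, linear independence fails whenever the input saturates while a state constraint is active. The assumption is still made in recent numerical work, for example by Jones, Liao-McPherson, and Nicotra [12]. Other approaches use barriers, as in Dower, McEneaney, and Cantoni [5], or compute sequences of arcs, as in van Keulen [13] and Lamakani and Pistikopoulos [14]. To our knowledge, the regularity and error estimates above have not been obtained without a constraint qualification, and the exponent 1/3 is new.

Duality with adjoint arcs of bounded variation is due to Rockafellar [16], and the associated method of characteristics on a finite horizon to Hermosilla and Wolenski [11]. Theorem 3.1 and Corollary 3.2 adapt that theory to our problem. Our main step is to compare a Hamiltonian trajectory with its own time shift, a comparison in which the jumps have a favorable sign. This is in the spirit of difference quotient arguments for variational inequalities, see Frehse [7], and of regularity via duality, see Santambrogio [17]. It applies to nonlinear extremals as well (Theorem 3.7). The passage from integral to pointwise bounds is the interpolation used in [3].

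## II. Preliminaries and the Dual Problem

The problem is to minimize

$$J(x,u)=\frac12\int_0^\infty \big(y^TQy+u^TRu\big)\,dt \tag{1}$$

subject to

$$\dot x=Ax+Bu,\qquad y=Cx, \tag{2}$$

an initial condition $x(0)=x_0$, and

$$u(t)\in U\ \text{ for almost all } t\ge0,\qquad x(t)\in X\ \text{ for all } t\ge0. \tag{3}$$

**Assumption 2.1:** (standing assumption)

(i) *$Q$ and $R$ are symmetric positive definite matrices.*

(ii) *$(A,B)$ is controllable and $(A,C)$ is observable.*

(iii) *$U\subset\mathbb R^k$ and $X\subset\mathbb R^n$ are closed and convex, and each has $0$ in its interior.*

After a linear change of input and output, we take $Q$ and $R$ to be identities. Fix $r>0$ such that $U$ and $X$ contain the balls of radius $r$ about $0$. We write $\Pi$ for the projection onto $U$, $N_X(x)$ for the normal cone, and $\|\cdot\|$ for the norm of $L^2(0,\infty)$. The letter $c$ denotes positive constants that may change from line to line. Standard convex analysis is used as in [15].

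A *process* is a solution $(x,u)$ of (2) with finite cost. It is *feasible* if (3) holds. Observability bounds $|x(0)|^2$ by $cJ(x,u)$. Writing $\dot x=(A-GC)x+GCx+Bu$ with $A-GC$ Hurwitz, we get, for every process,

$$\sup_t|x(t)|^2+\|x\|^2+\|\dot x\|^2\le cJ(x,u),\qquad x(t)\to0. \tag{4}$$

Thus the processes form a Hilbert space with squared norm $J$, and the feasible ones form a closed convex subset. It follows that the optimal value function $V$ is convex and lower semicontinuous, that $V(x_0)\ge|x_0|^2/c$, and that each $x_0$ in the feasible set $\operatorname{dom}V$ has a unique optimal process.

Let $P$ be the positive definite solution of $A^TP+PA+C^TC-PBB^TP=0$. Fix an ellipsoid $E=\{x: x^TPx\le\gamma\}$, $\gamma>0$, with $E\subset\operatorname{int}X$ and $-B^TPE\subset\operatorname{int}U$. On a neighborhood of $E$ we have $V(x)=\frac12x^TPx$. The optimal input there is $-B^TPx$, and it leaves $E$ invariant. Put

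$$\Omega=\operatorname{int}\operatorname{dom}V,\qquad D=\{x:\partial V(x)\ne\emptyset\},$$

$$D_M=\{x: |x|\le M \text{ and } |v|\le M\text{ for some }v\in\partial V(x)\}.$$

Then $\Omega\subset D\cap\operatorname{int}X$, and $\partial V$ is bounded on compact subsets of $\Omega$.

Let $\rho(q)=\sup_{u\in U}\{q\cdot u-\frac12|u|^2\}$, so that $\nabla\rho=\Pi$, and let $\sigma_X$ be the support function of $X$. The dual problem is to minimize

$$\int_0^\infty\Big(\rho(B^Tp)+\frac12|w|^2\Big)dt+\int_{[0,\infty)}\sigma_X\Big(\frac{d\lambda}{d|\lambda|}\Big)\,d|\lambda| \tag{5}$$

over locally integrable $w$ and locally finite $\mathbb R^n$-valued measures $\lambda$, subject to $p(t)\to0$ and

$$p(t)=p_0-\int_0^t(A^Tp+C^Tw)\,ds+\lambda([0,t)). \tag{6}$$

Its value is denoted by $W(p_0)$. The arc $p$ is left-continuous and may jump immediately after time $0$.

A *Hamiltonian trajectory* is a pair $(x,p)$ converging to $(0,0)$ and satisfying (2), (3), (6) with

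$$u=\Pi(B^Tp),\qquad w=-Cx,\qquad \frac{d\lambda}{d|\lambda|}(t)\in N_X(x(t))\quad |\lambda|\text{-a.e.} \tag{7}$$

Every tail of a Hamiltonian trajectory is again one.

## III. Main Results

If $\dot z=Az+Bv$ and (6) holds, integration by parts gives

$$p(T)\cdot z(T)-p_0\cdot z(0)=\int_0^T(B^Tp\cdot v-w\cdot Cz)\,dt+\int_{[0,T)}z\cdot d\lambda. \tag{8}$$

Let $(x,p)$ be a Hamiltonian trajectory. We have $B^Tp\cdot u\ge|u|^2$, and $x\cdot a\ge r|a|$ for $a\in N_X(x)$. Taking $z=x$ in (8) therefore yields

$$2J(x,u)+r|\lambda|([0,\infty))\le-x_0\cdot p_0. \tag{9}$$

Next let $(x',u')$ be any process with $u'(t)\in U$, and take $z=x'-x$, $v=u'-u$. By (7), $B^Tp\cdot v\le u\cdot v$ and $z\cdot d\lambda\le\operatorname{dist}(x',X)\,d|\lambda|$. Expanding the quadratic $J$, we obtain

$$J(x'-x,u'-u)\le J(x',u')-J(x,u)+p_0\cdot(x_0'-x_0)+\int\operatorname{dist}(x',X)\,d|\lambda|. \tag{10}$$

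For two Hamiltonian trajectories, adding the two versions of (10) gives

$$\|C(x'-x)\|^2+\|u'-u\|^2\le|x_0'-x_0|\,|p_0'-p_0|. \tag{11}$$

**Theorem 3.1:** (Hamiltonian system) *A Hamiltonian trajectory starts at $(x_0,p_0)$ if and only if $-p_0\in\partial V(x_0)$. Along any Hamiltonian trajectory, $(x,u)$ is optimal and $-p(t)\in\partial V(x(t))$ for all $t$.*

*Proof.* Given a Hamiltonian trajectory, (10) applied to feasible processes shows that $(x,u)$ is optimal and $-p_0\in\partial V(x_0)$. The same holds for its tails.

Conversely, let $-p_0\in\partial V(x_0)$ and let $(x,u)$ be optimal. Choose $T>0$ with $x(T)\in\operatorname{int}E$, and let $\mathcal X\subset C([0,T];\mathbb R^n)$ be the set of $X$-valued functions. Consider minimizing

$$p_0\cdot\xi+\frac12\int_0^T(|Cz|^2+|v|^2)\,dt+\frac12z(T)^TPz(T)$$

over $\xi\in\mathbb R^n$ and $U$-valued $v\in L^2(0,T)$, where $\dot z=Az+Bv$, $z(0)=\xi$, and $z\in\mathcal X$. If $z(T)\in E$, the objective is at least $p_0\cdot\xi+V(\xi)\ge p_0\cdot x_0+V(x_0)$. So $(x_0,u)$ is a local minimizer, and by convexity a global one.

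We use the rule $\partial(f+g\circ S)=\partial f+S^*(\partial g)\circ S$. It holds for convex $f,g$ on Banach spaces and a bounded linear $S$, provided $g$ is finite and continuous at some point of $S(\operatorname{dom}f)$; see [6, Ch. I, Props. 5.6, 5.7]. Take $S(\xi,v)=z$ and let $g$ be the indicator of $\mathcal X$. Since the initial point is free, $(\xi,v)=(0,0)$ verifies the hypothesis.

We obtain a measure $\lambda$, normal to $\mathcal X$ at $x$, such that for all $\xi$ and all $U$-valued $v$,

$$p_0\cdot(\xi-x_0)+\int_0^T\big(Cx\cdot C(z-x)+u\cdot(v-u)\big)dt+Px(T)\cdot(z-x)(T)+\int(z-x)\cdot d\lambda\ge0.$$

Test normality with $x+\phi\,(a-x)$, where $\phi$ is continuous with values in $[0,1]$ and $a$ runs through a countable dense subset of $X$. This gives the last condition in (7). In particular, $\lambda$ vanishes near $T$.

Solve the adjoint equation, with $w=-Cx$, backwards from $p(T)=-Px(T)$. By (8), the last inequality becomes

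$$(p_0-p(0))\cdot(\xi-x_0)+\int_0^T(u-B^Tp)\cdot(v-u)\,dt\ge0.$$

Hence $p(0)=p_0$ and $u=\Pi(B^Tp)$ almost everywhere. Setting $p=-Px$ after $T$ completes the trajectory. ∎

**Corollary 3.2:** (conjugacy) *$W(p_0)=V^*(-p_0)$ for all $p_0$, and the dual infimum is attained.*

*Proof.* By (8) and Fenchel's inequality, $V(x_0)+W(p_0)\ge-x_0\cdot p_0$. The costs (1) and (5) of a Hamiltonian trajectory add up to exactly $-x_0\cdot p_0$. Since $V$ grows at least quadratically, every $-p_0$ is a subgradient of $V$ at some point, and Theorem 3.1 applies. ∎

**Lemma 3.3:** (a priori bounds) *For Hamiltonian trajectories with $|x_0|,|p_0|\le M$, the functions $x,\dot x,u,p$ and the total variations of $\lambda$ and $p$ are bounded in terms of $M$. If $K\subset\Omega$ is compact, there are $t_0,L>0$ such that, for every Hamiltonian trajectory with $x_0\in K$, the measure $\lambda$ vanishes on $[0,t_0]$ and $p,u$ are $L$-Lipschitz there.*

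*Proof.* By (9), the cost and the mass of $|\lambda|$ are bounded. By (4), $x$ is bounded and reaches $E$ by a time $T(M)$. From then on $p=-Px$, and both arcs decay exponentially. On $[0,T(M)]$, Gronwall's inequality in (6) bounds $p$. This bounds the variation of $p$, and also $u$ and $\dot x$.

For $x_0\in K$, the vector $p_0$ is bounded. As $K\subset\operatorname{int}X$ and $\dot x$ is bounded, $x$ stays in $\operatorname{int}X$ on a fixed interval $[0,t_0]$. There $\lambda=0$, and (6), (7) give the Lipschitz bounds. ∎

**Theorem 3.4:** (regularity in time) *Let $u$ be the optimal control from $x_0\in D$.*

(a) *$u$ has a representative continuous on $[0,\infty)$, and $u\in H^1(s,\infty)$ for all $s>0$.*

(b) *If $x_0\in\Omega$, then $u\in H^1(0,\infty)$, with norm bounded for $x_0$ in compact subsets of $\Omega$.*

(c) *If $X$ and $U$ are polyhedral, then $u$ is Lipschitz on $[0,\infty)$, with constant bounded for $x_0\in D_M$.*

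*Proof.* Take a Hamiltonian trajectory from $x_0$ and apply (11) to its tails from times $s$ and $s+h$:

$$\int_s^\infty|u(t+h)-u(t)|^2dt\le|x(s+h)-x(s)|\,|p(s+h)-p(s)|. \tag{12}$$

The arc $x$ is Lipschitz, and $p$ is differentiable at almost every $s$. For such $s$ the right side is $O(h^2)$, so $u\in H^1(s,\infty)$. The function $\Pi(B^Tp)$ is left-continuous, so it coincides with the continuous representative on $(0,\infty)$. It has a limit at $0+$ because $p$ has bounded variation. This proves (a).

For $x_0$ in a compact subset of $\Omega$, Lemma 3.3 bounds the right side of (12) at $s=0$ by $ch^2$ when $h\le t_0$. This proves (b).

For (c), write $X=\{x:a_i\cdot x\le1\ \forall i\}$ and $U=\{u:b_j\cdot u\le1\ \forall j\}$, with finitely many inequalities. Fix index sets $\mathcal I,\mathcal J$. Let $\Theta$ be the set of $t>0$ at which exactly these constraints are active, and put

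$$Z=\operatorname{span}\{B^Ta_i,\ b_j:\ i\in\mathcal I,\ j\in\mathcal J\}.$$

We bound separately the components of $\dot u$ in $Z$ and in $Z^\perp$. We use the following fact: if a function is differentiable almost everywhere and maps a measurable set into an affine subspace, then its derivative lies in the parallel subspace almost everywhere on that set.

By (a), $\dot x$ is locally absolutely continuous on $(0,\infty)$. Apply the fact twice to $a_i\cdot x$ and once to $b_j\cdot u$. Almost everywhere on $\Theta$,

$$B^Ta_i\cdot\dot u=-a_i\cdot A\dot x\quad(i\in\mathcal I),\qquad b_j\cdot\dot u=0\quad(j\in\mathcal J).$$

A vector of $Z$ depends linearly on its inner products with a spanning family, whether or not the family is independent. So the component of $\dot u$ in $Z$ has norm at most $c|\dot x|$.

On $\Theta$, the vector $B^Tp-u\in N_U(u)$ lies in the span of the active $b_j$, and hence so does its derivative almost everywhere. Also, $\dot p=C^TCx-A^Tp+\dot\lambda$ almost everywhere. Here $\dot\lambda$ is the density of the absolutely continuous part of $\lambda$, and by (7) it lies in the span of the active $a_i$. Therefore

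$$\dot u-B^T(C^TCx-A^Tp)\in Z\quad\text{almost everywhere on }\Theta.$$

This bounds the component of $\dot u$ in $Z^\perp$.

There are finitely many pairs $\mathcal I,\mathcal J$, so $|\dot u|\le c(|x|+|p|)$ almost everywhere. Part (a) and Lemma 3.3 now give (c). ∎

From now on optimal controls are taken continuous. For $x_0\in D$, define $\kappa(x_0)$ as the initial value of the optimal control.

**Theorem 3.5:** (feedback optimality)

(a) *If $x_0\in\Omega$, then $\kappa(x_0)=\Pi(-B^Tv)$ for every $v\in\partial V(x_0)$. If $x_0\in D$, this holds for every $v$ minimizing $v\cdot x_0$ over $\partial V(x_0)$, and such $v$ exist.*

(b) *A solution $(x,u)$ of (2) with $x(0)\in D$ is optimal if and only if $x$ stays in some $D_M$ and $u(t)=\kappa(x(t))$ for almost all $t$.*

*Proof.* (a) Take a Hamiltonian trajectory from $(x_0,-v)$. Then $\kappa(x_0)=\Pi(B^Tp(0+))$, where $p(0+)=-v+\lambda(\{0\})$. If $x_0\in\Omega$, the atom vanishes. In general, $-p(0+)\in\partial V(x_0)$ because $\partial V$ has closed graph, and

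$$-p(0+)\cdot x_0\le v\cdot x_0-r|\lambda(\{0\})|.$$

So the atom also vanishes for a minimizing $v$. A minimizer exists because $v\cdot\xi\le V(\xi)+v\cdot x_0$ for all $\xi\in E$, which bounds $|v|$ in terms of $v\cdot x_0$.

(b) Necessity follows from Theorem 3.1, Lemma 3.3, and optimality of tails.

For sufficiency, put $\ell(x,u)=\frac12(|Cx|^2+|u|^2)$. Take $\xi\in D$ and a Hamiltonian trajectory $(z,p)$ with $z(0)=\xi$. For $t>0$, the function $s\mapsto V(z(s))+p(t)\cdot z(s)$ is continuously differentiable and is minimal at $s=t$. Setting its derivative to zero and letting $t\downarrow0$, we find $v_\xi=-p(0+)\in\partial V(\xi)$ with

$$v_\xi\cdot(A\xi+B\kappa(\xi))=-\ell(\xi,\kappa(\xi)).$$

Now let $(x,u)$ satisfy the stated conditions. Since $V$ is Lipschitz on $D_M$, the function $V(x(\cdot))$ is locally absolutely continuous. The function $s\mapsto V(x(s))-v_{x(t)}\cdot x(s)$ is minimal at $s=t$, so $\frac{d}{dt}V(x(t))=-\ell(x(t),u(t))$ almost everywhere. Hence $J(x,u)\le V(x(0))$. ∎

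**Theorem 3.6:** (Hölder continuity)

(a) *For every compact $K\subset\Omega$ there is $c$ such that*

$$|\kappa(x_0)-\kappa(x_0')|\le c\,|x_0-x_0'|^{1/3}\qquad\text{for all }x_0,x_0'\in K.$$

(b) *On the union of all optimal arcs from $K$, including their points on the boundary of $X$, $\kappa$ is Hölder continuous with exponent $1/4$.*

(c) *If $X$ and $U$ are polyhedral, the optimal controls from $x_0,x_0'\in D_M$ satisfy $\sup_t|u(t)-u'(t)|\le c(M)|x_0-x_0'|^{1/3}$. In particular, (b) then holds with exponent $1/3$.*

(d) *Near any $x_0\in\Omega$ with $\kappa(x_0)\in\operatorname{int}U$, $V$ is differentiable and $\nabla V$, $\kappa$ are Lipschitz.*

*Proof.* Suppose $|f(t)-f(0)|\le Lt$ on $[0,t_0]$ and $|f(0)|\le Lt_0$. Integrating $(|f(0)|-Lt)^2$ up to its zero gives

$$|f(0)|^3\le3L\int_0^{t_0}|f|^2dt. \tag{13}$$

When $f(0)$ is bounded, the second hypothesis is met by enlarging $L$.

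Let $f=u-u'$. On each $D_M$, (11) gives $\|f\|^2\le2M|x_0-x_0'|$. Then (a) follows from (13) and Lemma 3.3. Part (c) follows from Theorem 3.4(c) and (13), applied from an arbitrary time.

The union in (b) lies in some $D_M$. The optimal controls from its points are tails of those from $K$, so they are bounded in $H^1$. Thus $|f(0)|^2\le2\|f\|\,\|\dot f\|\le c|x_0-x_0'|^{1/2}$.

In (d), part (a) and Lemma 3.3 show that all Hamiltonian trajectories with initial state near $x_0$ have $\lambda=0$ and $u=B^Tp$ on a common interval $[0,t_1]$. The difference $(\Delta x,\Delta p)$ of two of them solves a linear system there. By observability and controllability, $\int_0^{t_1}(|C\Delta x|^2+|B^T\Delta p|^2)\,dt$ is a positive definite form of its initial value. So (11) gives $|\Delta p(0)|\le c|\Delta x(0)|$. ∎

We do not know whether the exponent in (b) is sharp for nonpolyhedral sets.

The shift argument does not require linear dynamics. Continuity of the control under a strongly concave Hamiltonian is classical, see [2]. The next result strengthens it, again with no condition on order or independence.

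**Theorem 3.7:** (nonlinear extremals) *Let $F,\ell,\psi_1,\dots,\psi_m$ have locally Lipschitz first derivatives, and put $H(x,u,p)=p\cdot F(x,u)-\ell(x,u)$. On $[0,T]$, let $u$ be bounded, measurable and $U$-valued, let $\dot x=F(x,u)$ and $\psi_i(x)\le0$, and let*

$$dp=-H_x(x,u,p)\,dt+\sum_i\nabla\psi_i(x)\,d\mu_i,$$

*where $\mu_i\ge0$ are finite measures supported where $\psi_i(x(t))=0$. Suppose that for some $\alpha>0$, almost all $t$, and all $v\in U$,*

$$H(x(t),v,p(t))\le H(x(t),u(t),p(t))-\alpha|v-u(t)|^2. \tag{14}$$

*Then $u\in H^1_{\rm loc}(0,T)$.*

Condition (14) follows from the maximum condition when $F$ is affine in $u$ and $\ell$ is uniformly strongly convex in $u$.

*Proof.* Let primes denote the shift by $h$, and let $\Delta$ denote the shifted quantity minus the unshifted one. Taylor's formula in $x$, (14), and Young's inequality give

$$H(x',u',p)-H(x,u,p)\le H_x(x,u,p)\cdot\Delta x-\tfrac\alpha2|\Delta u|^2+c|\Delta x|^2.$$

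Adding the same inequality with the roles exchanged yields

$$\Delta p\cdot\Delta F-\Delta H_x\cdot\Delta x\ge\alpha|\Delta u|^2-c|\Delta x|^2.$$

On the support of $\mu_i$ we have $\nabla\psi_i(x)\cdot(x'-x)\le c|\Delta x|^2$, and symmetrically for the shifted measure. Integrate $d(\Delta x\cdot\Delta p)$ over $[a,b]\subset(0,T)$ and use $|\Delta x|\le ch$:

$$\alpha\int_a^b|\Delta u|^2dt\le ch\big(|\Delta p(a)|+|\Delta p(b)|\big)+ch^2.$$

The right side is $O(h^2)$ whenever $p$ is differentiable at $a$ and $b$, which is true for almost all $a,b$. ∎

## IV. Algorithm

By Theorem 3.1, backward Hamiltonian trajectories sweep out the graph of $-\partial V$, but they can branch at the boundary of $X$. A penalty removes the branching and makes the procedure of [9] applicable. Let $g_\varepsilon(x)=\operatorname{dist}(x,X)^2/(2\varepsilon^2)$, a convex function with Lipschitz gradient.

1. Compute $P$ and $E$. On $E$, use the input $-B^TPx$.
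2. For each $\xi$ on the boundary of $E$, solve
$$\dot x=-Ax-B\,\Pi(B^Tp),\qquad\dot p=A^Tp-C^TCx-\nabla g_\varepsilon(x) \tag{15}$$
on $[0,T]$ from $(\xi,-P\xi)$, and store the pairs $(x(t),p(t))$.
3. At the state of a stored pair $(x,p)$, use the input $\Pi(B^Tp)$.

**Theorem 4.1:** (backward propagation) *For each compact $K\subset\Omega$ there are $T$ and $c$ such that, for all $\varepsilon\in(0,1]$, every point of $K\setminus E$ is the state of a stored pair, and every stored pair $(x_0,p_0)$ with $x_0\in K$ satisfies*

$$|\Pi(B^Tp_0)-\kappa(x_0)|\le c\,\varepsilon^{1/3}.$$

*Proof.* Let $V_\varepsilon$ be the value function for the cost $J+\int g_\varepsilon(x)\,dt$ with the input constraint only. It is convex, equals $V$ near $E$, and satisfies $0\le V_\varepsilon\le V$. So its subgradients on $K$ exist and are bounded independently of $\varepsilon$.

Theorem 3.1 holds for $V_\varepsilon$ with $d\lambda=\nabla g_\varepsilon(x)\,dt$. For sufficiency, use $(x'-x)\cdot\nabla g_\varepsilon(x)\le g_\varepsilon(x')-g_\varepsilon(x)$ in (8). For necessity, replace the indicator of $\mathcal X$ by the differentiable functional $\int_0^Tg_\varepsilon(z)\,dt$. Since $x\cdot\nabla g_\varepsilon(x)\ge r|\nabla g_\varepsilon(x)|$, inequality (9) and Lemma 3.3 also hold, with constants independent of $\varepsilon$.

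In particular, penalized Hamiltonian trajectories from $K\setminus E$ reach $E$ within a common time $T$, and $p=-Px$ when they do. Reversing time gives the first claim.

Conversely, a stored pair with $x_0\in K$ starts a penalized optimal process $(x',u')$. The function $d(t)=\operatorname{dist}(x'(t),X)$ is Lipschitz uniformly in $\varepsilon$, and $\int d\,dt\le c\varepsilon^2$ by (9). Hence $\sup d\le c\varepsilon$. As $J(x',u')\le V(x_0)$, inequality (10) for the original problem gives $\|u'-u\|^2\le c\varepsilon$. Lemma 3.3 and (13) finish the proof. ∎

By Theorem 3.6(a), using a stored state in $K$ within distance $\eta$ of the current state in $K$ gives an input error of at most $c(\varepsilon+\eta)^{1/3}$.

The other standard approach is sampling. Restrict $u$ to be constant on each $I_j=[jh,(j+1)h)$, with values in $U$, and impose the state constraint only at the times $jh$. With the cost (1), this is a discrete time constrained regulator. Denote its value by $V_h$, its optimal process by $(x^h,u^h)$, and its feedback by $\kappa_h(x_0)=u^h(0)$.

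**Theorem 4.2:** (sampled-data regulator) *For each compact $K\subset\Omega$ there is $c$ such that, for all small $h$ and all $x_0\in K$,*

$$|V_h(x_0)-V(x_0)|\le ch^2,\qquad\|u^h-u\|\le ch,\qquad|\kappa_h(x_0)-\kappa(x_0)|\le ch^{2/3}.$$

*Proof.* We first bound $V_h$ from above. Let $(x,u)$ be optimal from a point $\xi$ in a fixed compact neighborhood of $K$ in $\Omega$. On $I_j$, let $\bar u$ be the mean of $u$ and let $m_j=\int_{I_j}|\dot u|\,dt$. By Theorem 3.4(b), $\sum m_j^2\le ch$.

Let $z$ start at $\xi$ and be driven on $I_j$ by $v=\bar u-B^TPe_j$, where $e_j=z(jh)-x(jh)$. Then

$$e_{j+1}=A_he_j+d_j,\qquad A_h=I+h(A-BB^TP)+O(h^2),\qquad|d_j|\le ch^2m_j.$$

The last bound holds because $u-\bar u$ has mean zero and is bounded by $m_j$ on $I_j$. For small $h$, the norm of $A_h^j$ is at most $c\exp(-jh/c)$. Young's convolution inequality gives

$$\sup_j|e_j|\le ch^2,\qquad h\sum_j|e_j|^2\le ch^4.$$

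On $I_j$ we have $|z-x|\le c(|e_j|+hm_j)$, so $\|z-x\|\le ch^2$. Since $\|\bar u\|\le\|u\|$, it follows that $J(z,v)\le V(\xi)+ch^2$.

The points $z(jh)$ and the values of $v$ are within $ch^2$ of $X$ and $U$. They therefore lie in $(1+\sigma)X$ and $(1+\sigma)U$, where $\sigma=ch^2/r$. Take $\xi=(1+\sigma)x_0$ and divide $(z,v)$ by $1+\sigma$. As $V$ is locally Lipschitz in $\Omega$, we get $V_h(x_0)\le V(x_0)+ch^2$.

Now let $(x,u)$ be optimal from $x_0$ and put $\delta=\|u^h-u\|$. Then $\sup|u^h|\le c+h^{-1/2}\delta$, and $x^h$ is bounded by (4). On each $I_j$ we have $\ddot x^h=A(Ax^h+Bu^h)$, and the chord of $x^h$ lies in $X$. Hence $\operatorname{dist}(x^h,X)\le ch^2(1+h^{-1/2}\delta)$, and (10) gives

$$\tfrac12\delta^2\le V_h(x_0)-V(x_0)+ch^2+ch^{3/2}\delta.$$

Together with the upper bound, this proves the first two estimates.

The convex functions $V_h$ are uniformly bounded on a neighborhood of $K$, so their subgradients are uniformly bounded on a smaller one. By (4), $x^h$ stays in that smaller neighborhood up to a sampling time $t_1$, which can be taken between two fixed positive numbers.

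On $[0,t_1]$, the control $u^h$ minimizes the running cost plus $V_h(x(t_1))$, and the state constraints are inactive. Thus $u^h$ on $I_j$ is the projection onto $U$ of the mean of $B^Tp$ over $I_j$, where

$$\dot p=C^TCx^h-A^Tp,\qquad-p(t_1)\in\partial V_h(x^h(t_1)).$$

This $p$ is uniformly bounded and Lipschitz, so $|u^h(t)-u^h(0)|\le ct$ for $t<t_1$. Applying (13) to $u^h-u$ gives the third estimate. ∎

## V. Examples

### A. Triple integrator

Consider $\dot x_1=x_2$, $\dot x_2=x_3$, $\dot x_3=u$, $y=x_1$, with $Q=R=1$, $U=[-1,1]$, and

$$X=\{x:\ a_1\cdot x\le14/3,\ \ a_2\cdot x\le5/3\},\qquad a_1=(2,0,-5),\quad a_2=(2,2,-1).$$

**Theorem 5.1:** (the exponent 1/3 is sharp) *There is $x^*\in\Omega$ at which $V$ is not differentiable. For all small $\delta>0$ there are points $\xi_\delta,\xi_\delta'$, converging to $x^*$ as $\delta\to0$, with*

$$|\xi_\delta-\xi_\delta'|\le c\,\delta^3,\qquad|\kappa(\xi_\delta)-\kappa(\xi_\delta')|\ge\delta/c. \tag{16}$$

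*The same is true after any sufficiently small perturbation of $A,B,C$ and of the two half-spaces.*

*Proof. Step 1: a reference trajectory.* Put $q=B^Tp$. Where $\lambda=0$, we have $p=(\ddot q,-\dot q,q)$ and $q^{(3)}=x_1$. Let $S_m(s)=\sum_{j=0}^ms^j/j!$. A solution with $\lambda=0$ is

$$\bar x=e^{-t}(-1,1,-1),\qquad\bar q=e^{-t}\qquad(t\ge0),$$

$$\bar x=(-S_3(-t),\,S_2(-t),\,-S_1(-t)),\qquad\bar q=S_6(-t)\qquad(t\le0).$$

Its input equals $1$ for $t\le0$. For those times, with $s=-1-t\ge-1$,

$$14/3-a_1\cdot\bar x=s^2(2+s/3),\qquad5/3-a_2\cdot\bar x=s^2(1+s/3).$$

For $t\ge0$ the arc is a segment ending at the origin. So $\bar x$ touches both planes at $t=-1$ and otherwise lies in $\operatorname{int}X$.

*Step 2: a two-parameter family of adjoint arcs.* Keep $\bar x$ and the adjoint arc after time $-1$, and give $\lambda$ an atom $\nu_1a_1+\nu_2a_2$ at $-1$, with $\nu_i>0$. For $s\ge0$ this replaces $\bar q$ by

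$$q^\nu=S_6(1+s)-\nu_1g_1(s)-\nu_2g_2(s),$$

where $g_i(s)=a_i\cdot e^{As}B$. Explicitly, $g_1=s^2-5$ and $g_2=s^2+2s-1$.

Take $\nu=(20,1)$. On $[0,\sqrt5]$ we have $q^\nu>1$, because $S_6(1+s)\ge S_3(1+s)>s^2+2s$. On $[\sqrt5,3]$ we have $dq^\nu/ds\le e^4-80<0$, and at $s=3$ we have $q^\nu\le e^4-94<1$. Hence $q^\nu-1$ has a first zero $s^*\in(\sqrt5,3)$, and it is simple. Put

$$t^*=-1-s^*,\qquad x^*=\bar x(t^*),\qquad\beta=\frac{dq^\nu}{dt}(t^*)>0.$$

The Wronskian of $g_1,g_2$ is $-2(s^2+4s+5)\ne0$. By varying $\nu$ near $(20,1)$ we can therefore prescribe

$$q(t^*)=1+\alpha,\qquad\dot q(t^*)=b,$$

for all small $\alpha\ge0$ and all $b$ near $\beta$. For these choices $q\ge1$ on $[t^*,-1]$, since $q$ is increasing near $t^*$ and the inequality is strict elsewhere. Each choice thus gives a Hamiltonian trajectory from $x^*$. By Theorem 3.1, $\partial V(x^*)$ is not a singleton.

*Step 3: $x^*\in\Omega$.* Fix $T>0$ with $\bar x(T)\in\operatorname{int}E$. Both $g_i(s^*)$ are positive. So lowering the input on a short interval starting at $t^*$ strictly decreases both $a_i\cdot x(t)$ for $t$ near $-1$. If the change is small, the new arc lies in $\operatorname{int}X$ on all of $[t^*,T]$ and ends in $\operatorname{int}E$. The same input then takes every initial state near $x^*$ into $E$ without leaving $X$.

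*Step 4: backward continuation.* Continue the trajectories of Step 2 backwards from $t^*$ for a time $\delta$, with $\lambda=0$. They stay in $\Omega$ and are optimal by Theorem 3.1. Since $\ddot q$ is bounded,

$$u(t^*-\tau)=1-(b\tau-\alpha)_++O(\delta^2),\qquad0\le\tau\le\delta.$$

Fix $\theta>1$ close to $1$ and compare the choices

$$(\alpha,b)=(0,\beta)\qquad\text{and}\qquad(\alpha,b)=\big(\theta(\theta-1)\beta\delta,\ \theta^2\beta\big).$$

In both cases $(b\tau-\alpha)_+$ has integral $\beta\delta^2/2$ over $[0,\delta]$. Its values at $\tau=\delta$ are $\beta\delta$ and $\theta\beta\delta$. So the difference $\Delta u$ of the two inputs is $O(\delta)$ and has integral $O(\delta^3)$. The states $\xi_\delta,\xi_\delta'$ at time $t^*-\delta$ then satisfy

$$|\xi_\delta-\xi_\delta'|=\Big|\int_0^\delta e^{A(\tau-\delta)}B\,\Delta u(t^*-\tau)\,d\tau\Big|=O(\delta^3),$$

while their optimal inputs differ by $(\theta-1)\beta\delta+O(\delta^2)$. This is (16).

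*Step 5: perturbations.* For $\zeta$ near $\bar x(-1)$, let $z^\zeta$ be the arc with input $1$ and $z^\zeta(-1)=\zeta$. The maximum of $a_i\cdot z^\zeta(t)$ over $|t+1|\le1/2$ is attained at a unique, nondegenerate point. It is therefore smooth in $\zeta$ and in the data, and at the reference its gradient in $\zeta$ is $a_i$. As $a_1,a_2$ are independent, for nearby data there is a nearby $\zeta$ for which $z^\zeta$ touches the two planes, at times $\tau_1,\tau_2$ close to $-1$.

Let $\Phi(\xi)$ be the state at time $-1$ obtained by integrating the Hamiltonian system with $\lambda=0$ backwards from $(\xi,-P\xi)$ at time $T$. Near $\bar x(T)$, the map $\Phi$ is continuous, and it is injective by uniqueness of optimal processes for $X=\mathbb R^3$. So its local degree is nonzero. It depends continuously on the data, and hence the perturbed $\Phi$ takes the value $\zeta$ at a point near $\bar x(T)$.

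The resulting trajectory is close to the reference one. It has $q>1$ on $[-5,-1/2]$, so it coincides with $z^\zeta$ there. It touches each plane once and otherwise lies in $\operatorname{int}X$. Place the atoms $\nu_ia_i$ at the times $\tau_i$. Between these times $q>1$, because $g_i(0)<0$. The other conditions used in Steps 2–4 are strict inequalities and the simplicity of a zero, and they persist. ∎

Combine (16) with Theorem 4.2, taking $\delta$ to be a large multiple of $h^{2/3}$. It follows that on any fixed neighborhood of $x^*$, the Lipschitz constant of $\kappa_h$ is at least $h^{-4/3}/c$ for small $h$.

### B. Double integrator with a curved constraint

Consider $\dot x_1=x_2$, $\dot x_2=u$, $y=x_1$, with $Q=R=1$. The unconstrained feedback is $u=-x_1-\sqrt2x_2$, and $|x|$ does not increase under it.

**Theorem 5.2:** (the space $H^1$ is sharp) *For $U=\mathbb R$ there are a set $X$ satisfying Assumption 2.1 and a point of $\Omega$ whose optimal control is not Hölder continuous with any exponent above $1/2$. In particular, this control is not in $W^{1,s}$ for any $s>2$.*

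*Proof.* For $t\ge0$, take the unconstrained optimal trajectory from $x(0)=(1,0)$, $p(0)=(-\sqrt2,-1)$. It lies in the quadrant $\{x_1\le1,\ x_2\le0\}$ until time $\sqrt2\pi$, and afterwards $|x|\le e^{-\pi}$.

Let $t_j=2^{-j}$ and $\Theta_j=[-t_j,\,-t_j+t_j^2/j^2]$ for $j\ge j_0$. Put $m=1/(4t_j^2)$ on $\Theta_j$ and $m=0$ elsewhere. Then $m(t)\le1/(4t^2)$, and $\int m\,dt\to0$ as $j_0\to\infty$. With $\tau=t_{j_0}$, extend the trajectory to $[-2\tau,0]$ by the linear equations

$$\dot x_1=x_2,\qquad\dot x_2=u=p_2,\qquad\dot p_1=x_1-mu,\qquad\dot p_2=-p_1+mx_2.$$

As $j_0\to\infty$, uniformly on this interval, $u\to-1$, $p_1\to-\sqrt2$, and $x_2/|t|\to1$. For large $j_0$, therefore,

$$u^2\frac{d}{dt}\Big(\frac{x_2}{u}\Big)=u^2+p_1x_2-mx_2^2\ge\frac12.$$

Since $x_2$ decreases and $dx_1/dx_2=x_2/u$, this arc is the graph $x_1=\varphi(x_2)$ of a strictly concave function with $\varphi(0)=1$ and $\varphi'(0)=0$.

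Let $X$ be the intersection of the half-planes that contain this graph and are tangent to it at the points $x(t)$, $t\in[-\tau,0]$. Then $X$ contains the arc, the quadrant above, and, for large $j_0$, the disc of radius $1/2$. The vector $(-u,x_2)$ is an outward normal at these points. So we have a Hamiltonian trajectory with $d\lambda=m\,(-u,x_2)\,dt$, and it is optimal.

By strict concavity, $x(-2\tau)\in\operatorname{int}X$. As $U=\mathbb R$, nearby states can be steered onto the arc within $X$. Hence $x(-2\tau)\in\Omega$.

Finally, $\dot u\ge mx_2$, so $u$ increases by at least $t_j/(8j^2)$ across $\Theta_j$, an interval of length $t_j^2/j^2$. This excludes every Hölder exponent above $1/2$. ∎

### C. The boundary of the feasible set

Take the same double integrator with $U=[-1,1]$, $X=\{x_1\le1/2\}$, and $x_0=(0,1)$. Since

$$x_1(1)=1+\int_0^1(1-t)u(t)\,dt,$$

feasibility forces $u=-1$ on $[0,1]$, and then $x(1)=(1/2,0)$. From this point the unconstrained optimal process is feasible, because it has $|x|\le1/2$ and $|u|\le\sqrt3/2$. Its input starts at $-1/2$.

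The optimal control thus jumps at $t=1$, and no optimal feedback is continuous on all of $\operatorname{dom}V$. Theorems 3.4 and 3.6 cannot be extended to every feasible initial state, even for polyhedral constraints.

## References

[1] A. Bemporad, M. Morari, V. Dua, and E.N. Pistikopoulos. The explicit linear quadratic regulator for constrained systems. *Automatica*, 38(1):3–20, 2002.

[2] J.F. Bonnans and A. Hermant. Second-order analysis for optimal control problems with pure state constraints and mixed control-state constraints. *Ann. Inst. H. Poincaré Anal. Non Linéaire*, 26(2):561–598, 2009.

[3] A.L. Dontchev and W.W. Hager. Lipschitzian stability for state constrained nonlinear optimal control. *SIAM J. Control Optim.*, 36(2):698–718, 1998.

[4] A.L. Dontchev and W.W. Hager. The Euler approximation in state constrained optimal control. *Math. Comp.*, 70:173–203, 2001.

[5] P.M. Dower, W.M. McEneaney, and M. Cantoni. Game representations for state constrained continuous time linear regulator problems. arXiv:1904.05552, 2019.

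[6] I. Ekeland and R. Temam. *Convex Analysis and Variational Problems*. North-Holland, 1976.

[7] J. Frehse. Zum Differenzierbarkeitsproblem bei Variationsungleichungen höherer Ordnung. *Abh. Math. Sem. Univ. Hamburg*, 36:140–149, 1971.

[8] G.N. Galbraith and R.B. Vinter. Lipschitz continuity of optimal controls for state constrained problems. *SIAM J. Control Optim.*, 42(5):1727–1744, 2003.

[9] R. Goebel and M. Subbotin. Continuous time constrained linear quadratic regulator – convex duality approach. In *Proc. American Control Conference*, Portland, 2005.

[10] W.W. Hager. Lipschitz continuity for constrained processes. *SIAM J. Control Optim.*, 17(3):321–338, 1979.

[11] C. Hermosilla and P.R. Wolenski. A characteristic method for fully convex Bolza problems over arcs of bounded variation. *SIAM J. Control Optim.*, 57(4):2873–2901, 2019.

[12] S.J. Jones, D. Liao-McPherson, and M.M. Nicotra. A semi-smooth Newton method for the constrained optimal control of continuous-time linear systems. arXiv:2605.06991, 2026.

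[13] T. van Keulen. Solution for the continuous-time infinite-horizon linear quadratic regulator subject to scalar state constraints. *IEEE Control Systems Letters*, 4(1):133–138, 2020.

[14] L. Lamakani and E.N. Pistikopoulos. Advances in continuous-time multiparametric optimal control: the role of time-varying active constraints. arXiv:2610.02680, 2026.

[15] R.T. Rockafellar. *Convex Analysis*. Princeton University Press, 1970.

[16] R.T. Rockafellar. State constraints in convex control problems of Bolza. *SIAM J. Control*, 10(4):691–715, 1972.

[17] F. Santambrogio. Regularity via duality in calculus of variations and degenerate elliptic PDEs. *J. Math. Anal. Appl.*, 457(2):1649–1674, 2018.

[18] P.O.M. Scokaert and J.B. Rawlings. Constrained linear quadratic regulation. *IEEE Trans. Automat. Control*, 43:1163–1169, 1998.

[19] I.A. Shvartsman and R.B. Vinter. Regularity properties of optimal controls for problems with time-varying state and control constraints. *Nonlinear Anal.*, 65(2):448–474, 2006.
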